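# ON THE EXACT COST OF AFFINE EQUIVARIANCE IN ESTIMATING A HIGH DIMENSIONAL LOCATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine how much efficiency a location estimate must lose by being affine equivariant, for $n=d+1+k$ observations from a scale mixture of $d$-variate normal distributions with $d\to\infty$. The mixing scale $\sigma$ has a fixed law with $E\sigma^{-2}<\infty$ and some finite moment of positive order, so all Student distributions are included. For fixed $k\ge1$, the best efficiency that can be guaranteed over these mixtures is exactly $k/(k+2)$, and the smallest limiting loss at each single mixture is also found. One closed form estimate, built from data driven co-ordinates, has efficiency $k/(k+2)+o(1)$ at every such mixture, uniformly in $k$. It is therefore fully efficient as soon as $n-d\to\infty$. Under analogous moment conditions, its limiting variance and normality are obtained for general elliptically symmetric data, together with those of a companion median.

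*Key words and phrases.* Affine equivariance, asymptotic efficiency, elliptic symmetry, Gale transform, Radon point, $U$-statistic.

## 1. INTRODUCTION

Many estimates of multivariate location have been designed to share the affine equivariance of the sample mean without sharing its sensitivity to heavy tails. The medians of Tukey [20], Oja [19] and Hettmansperger and Randles [15] are defined implicitly. Chakraborty and Chaudhuri [4] gave an explicit one. They set aside $d+1$ of the $n$ observations in $\mathbb R^d$ to form the co-ordinate system of Chaudhuri and Sengupta [7], took the co-ordinatewise median of the other
$$k=n-d-1$$
observations in that system, and transformed back. In their bivariate simulations, the result did about as well as a co-ordinatewise median of $k$ observations with known scatter. This suggests that equivariance costs $d+1$ observations, that is, an efficiency factor $k/n$. For fixed $d$ such a loss disappears as $n$ grows (see [5], [6]), and the center of an elliptically symmetric distribution can then even be estimated adaptively (Bickel [2]).

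Much less is known when $d$ is comparable with $n$. If $n\le d+1$, the mean is the only affine equivariant location statistic that treats the observations symmetrically (Tyler [21]). When $d/n$ has a limit below one, $M$-estimates of scatter about a known center have been analyzed in [10] and [23]. Location procedures for high dimensional elliptic data usually give up affine equivariance or impose structure on the scatter matrix (see Feng [11]). Chen and Cherapanamjeri [8] showed that equivariance worsens the worst case error in estimating the mean of a distribution with finite covariance, at high confidence levels or under adversarial contamination. We know of no earlier determination of the efficiency available to affine equivariant estimates at heavy tailed elliptic models when $d/n$ does not tend to zero.

We settle this question for scale mixtures of normal distributions, as $d\to\infty$ and under the two moment conditions of the abstract. The benchmark is an oracle who knows the scatter matrix and the scale of every observation. For fixed $k$, the best guaranteed efficiency turns out to be
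$$\frac{k}{k+2}=\frac{n-d-1}{n-d+1}.$$
A single estimate, with no tuning constant and no iteration, attains this value up to $o(1)$ for all $n\ge d+2$. At the multivariate Cauchy distribution, for example, every affine equivariant estimate based on $d+1$ observations has efficiency zero. Ours has limiting efficiency $1/3$ with $d+2$ observations and $0.9$ with $d+19$, although $k/n\to0$ in both cases.

The method rests on the affine dependencies among the data points, that is, on their Gale transform. That the Gale transform of a Gaussian sample can be taken to be Gaussian is known in stochastic geometry (Frick, Newman and Pegden [14]; see also Baryshnikov and Vitale [1]). The merit of weighting high dimensional observations by inverse squared distances is known from testing (Feng, Liu and Ma [12]). We show that the dependencies supply each such weight with $k$ degrees of freedom, and that an equivariant estimate can extract nothing more.

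Section 2 describes the estimates. Section 3 gives their asymptotic behavior and the matching bound for all affine equivariant estimates. The proofs are in the Appendix.

## 2. ESTIMATES BASED ON AFFINE DEPENDENCIES

Let $X_1,\dots,X_n\in\mathbb R^d$ be in general position, meaning that any $d+1$ of them are affinely independent. An estimate $T$, always assumed measurable, is *affine equivariant* if replacing each $X_i$ by $\mathbf AX_i+\mathbf b$, with $\mathbf A$ nonsingular, replaces $T$ by $\mathbf AT+\mathbf b$. The affine dependencies of the data form the $k$-dimensional space
$$L=\Big\{c\in\mathbb R^n:\ \sum_i c_i=0,\ \sum_i c_iX_i=0\Big\}.$$

Let $n\ge d+2$. Each subset $\beta\subseteq\{1,\dots,n\}$ of size $d+2$ supports a nonzero $c\in L$, which is unique up to a scalar factor. For $1\le p\le2$, define
$$h_p(\beta)=\frac{\sum_{i\in\beta}|c_i|^pX_i}{\sum_{i\in\beta}|c_i|^p},\qquad 
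\hat\theta^{(p)}_n=\binom n{d+2}^{-1}\sum_{|\beta|=d+2}h_p(\beta).$$

This is a transformation and re-transformation construction in the spirit of [4]. Write $\beta=\alpha\cup\{j\}$, and let $\lambda_i$, $i\in\alpha$, be the barycentric co-ordinates of $X_j$ in the system formed by the points of $\alpha$. Then
$$h_p(\beta)=\frac{X_j+\sum_{i\in\alpha}|\lambda_i|^pX_i}{1+\sum_{i\in\alpha}|\lambda_i|^p}.$$
The points forming the co-ordinate system are thus kept in the estimate, and the remaining point serves to weight them.

The point $h_1(\beta)$ is the Radon point of the $d+2$ observations, which for $d=1$ is the median of three numbers. Radon points were used by Clarkson et al. [9] to approximate center points, and we regard their average $\hat\theta_n^{(1)}$ as a multivariate median. For $d=1$, $h_2(\beta)$ is Ferguson's [13] formula for the Cauchy maximum likelihood estimate from three observations.

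**Proposition 2.1.** *For $n\ge d+1$ points in general position, an estimate is affine equivariant if and only if it can be written as $\sum_i a_iX_i$, where $\sum_ia_i=1$ and the vector $a$ depends on the data only through $L$. In particular, $\hat\theta^{(p)}_n$ is affine equivariant.*

For $n=d+1$ we have $L=\{0\}$, so the weights cannot depend on the data. One more observation changes this completely, because a widely scattered observation tends to enter an affine dependency with a small coefficient.

## 3. ASYMPTOTIC PROPERTIES

Throughout, $d\to\infty$, $n=n(d)\ge d+2$ and $k=n-d-1$. The location $\theta$ and the positive definite matrix $\Sigma$ are unknown and may vary arbitrarily with $d$. We write $\|x\|_\Sigma^2=x^T\Sigma^{-1}x$.

**3.1. Elliptically symmetric data.** Suppose that the observations are i.i.d. of the form
$$X_i=\theta+R_i\Sigma^{1/2}U_i,\tag{1}$$
where $U_i$ is uniform on the unit sphere and $R_i>0$ is independent of $U_i$. The law of $R$ may depend on $d$. For $d\ge2$ the data are in general position with probability one.

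**Condition A.** For all large $d$, $ER^{-2}<\infty$. With $t=R^{-1}/(ER^{-2})^{1/2}$, the variables $t^2$ are uniformly integrable over these $d$, and $Et^{-\eta}$ is bounded for some $\eta>0$.

The condition holds for the normal distribution, for every Student distribution, for the Laplace density proportional to $e^{-\|x\|}$, and for the uniform distribution on a ball. Put
$$\ell_n=\frac{\sum_{i}R_i^{-p}(X_i-\theta)}{nER^{-p}},\qquad \tau^2=\frac{ER^{2-2p}}{nd\,(ER^{-p})^2}.$$
The dispersion matrix of $\ell_n$ is $\tau^2\Sigma$. For $p=2$, $\ell_n$ is the linearized error of the mean weighted by the unobservable $R_i^{-2}$. For $p=1$ it is, up to the factor $d/(d-1)$, the usual linear approximation to the error of the spatial median computed with known $\Sigma$. Finally, let
$$\kappa_p(k)=\frac{E\chi_k^{2p}}{(E\chi_k^p)^2}=\frac{\Gamma(k/2+p)\,\Gamma(k/2)}{\Gamma((k+p)/2)^2}.$$
Note that $\kappa_2(k)=(k+2)/k$, and that $\kappa_p(k)\to1$ as $k\to\infty$.

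**Theorem 3.1.** *Assume (1) and Condition A, fix $p\in[1,2]$, and let $n(d)\ge d+2$ be arbitrary. Then the following hold as $d\to\infty$.*

(a) *For large $d$, $\hat\theta_n^{(p)}$ is unbiased, and its dispersion matrix is $\{\kappa_p(k)+o(1)\}\tau^2\Sigma$ with a scalar $o(1)$.*

(b) *We have $\|\hat\theta_n^{(p)}-\theta\|_\Sigma^2=\{\kappa_p(k)+o_P(1)\}d\tau^2$. For any nonrandom nonzero vectors $x=x(d)$,*
$$\frac{x^T(\hat\theta_n^{(p)}-\theta)}{\{\kappa_p(k)\tau^2x^T\Sigma x\}^{1/2}}$$
*converges in law to $N(0,1)$.*

(c) $E\|\hat\theta_n^{(p)}-\theta-\ell_n\|_\Sigma^2=\{\kappa_p(k)-1+o(1)\}d\tau^2$.

Since the sequence $n(d)$ is arbitrary, the remainders are uniform in $n\ge d+2$. By (c), $\hat\theta_n^{(p)}-\theta$ is asymptotically equivalent to $\ell_n$ whenever $n-d\to\infty$, however slowly.

Table 1 lists the efficiencies $1/\kappa_p(k)$ relative to $\ell_n$. The values for $p=1$ coincide with Brown's [3] efficiencies of the spatial median at the normal distribution in dimension $k$. In particular, the Radon point of $d+2$ observations retains the fraction $2/\pi$.

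TABLE 1. Limiting efficiency relative to $\ell_n$

| $k=n-d-1$ | 1 | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| $p=2$ | 0.333 | 0.500 | 0.600 | 0.714 | 0.833 | 0.909 |
| $p=1$ | 0.637 | 0.785 | 0.849 | 0.905 | 0.951 | 0.975 |

The two rows have different benchmarks. By the Cauchy–Schwarz inequality, $\tau^2$ is smallest for $p=2$.

**3.2. The limit for all affine equivariant estimates.** Now let
$$X_i=\theta+\sigma_i\Sigma^{1/2}Z_i,\tag{2}$$
where the $Z_i$ are standard normal vectors, the $\sigma_i$ are copies of a positive variable $\sigma$ whose law does not depend on $d$, and all of these are independent. Let $\mathcal M$ be the class of laws with $E\sigma^{-2}<\infty$ and $E\sigma^\eta<\infty$ for some $\eta>0$.

If $\Sigma$ and the $\sigma_i$ were known, the best translation equivariant estimate would be the mean with weights proportional to $\sigma_i^{-2}$. Its risk is $d\,E(\sum_i\sigma_i^{-2})^{-1}$. This is at least $d/(nE\sigma^{-2})$ by Jensen's inequality, and is asymptotic to that quantity by the law of large numbers and Lemma 4.3. We therefore define
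$$\mathrm{Eff}(T)=\frac{d}{n\,E\sigma^{-2}\;E\|T-\theta\|_\Sigma^2},$$
which is at most one for every translation equivariant $T$.

Model (2) is the case $R=\sigma\chi_d$ of (1). For a law in $\mathcal M$, Condition A holds and $ER^{-2}=E\sigma^{-2}/(d-2)$. So Theorem 3.1 gives
$$\mathrm{Eff}(\hat\theta_n^{(2)})=\frac k{k+2}+o(1)\quad\text{uniformly in }k\ge1.\tag{3}$$
To state the converse, let $Q=\chi_k^2/\sigma^2$ with $\chi_k^2$ independent of $\sigma$, and put
$$J_k=E\left\{\frac1{E(\sigma^2\mid Q)}\right\}.$$

**Theorem 3.2.** *Assume (2) with a law in $\mathcal M$, fix $k\ge1$, and let $d\to\infty$.*

(a) *For every sequence $T$ of affine equivariant estimates and every $\delta>0$,*
$$P\{(n/d)\|T-\theta\|_\Sigma^2<1/J_k-\delta\}\to0.$$
*Consequently $\limsup\mathrm{Eff}(T)\le J_k/E\sigma^{-2}$.*

(b) *There is a sequence of affine equivariant estimates, depending on the law of $\sigma$, for which $(n/d)\|T-\theta\|_\Sigma^2\to1/J_k$ in probability.*

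(c) *We have $k/(k+2)\le J_k/E\sigma^{-2}\le1$, and the second inequality is strict unless $\sigma$ is constant. If $\sigma^2$ has a gamma distribution with shape $s>1$, then*
$$J_k/E\sigma^{-2}=\frac{k+2s-2}{k+2s}.$$

Together with (3), this yields our main conclusion.

**Corollary 3.3.** *In model (2), for each fixed $k\ge1$,*
$$\sup_T\ \inf_{\mathcal M}\ \liminf_{d\to\infty}\mathrm{Eff}(T)\;=\;\inf_{\mathcal M}\ \sup_T\ \limsup_{d\to\infty}\mathrm{Eff}(T)\;=\;\frac k{k+2},$$
*where $T$ ranges over sequences of affine equivariant estimates. The first supremum is attained by $\hat\theta_n^{(2)}$. Further, for any nondegenerate law in $\mathcal M$ and any $n(d)\ge d+2$, affine equivariant estimates with efficiency tending to one exist if and only if $n-d\to\infty$.*

Thus knowledge of the mixing law does not improve the worst case. The loss is also not caused by ignorance of $\Sigma$, as the next result shows. It uses the triangular group, as James and Stein [17] did in estimating a covariance matrix.

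**Proposition 3.4.** *Fix $k\ge1$ and $\delta>0$. There are estimates $T$, equivariant under translations and nonsingular lower triangular matrices, with the following property. In model (2) with any law in $\mathcal M$, the distribution of $(n/d)\|T-\theta\|_\Sigma^2$ does not depend on $(\theta,\Sigma)$, and this loss is at most $(1+\delta)/E\sigma^{-2}+o_P(1)$.*

**3.3. Computation and scope.** It is not necessary to visit all subsets. Suppose that $h_p(\beta)$ is averaged over $N$ subsets drawn uniformly and independently. The result is exactly affine equivariant for every draw, and conditioning on the data shows that its dispersion matrix is
$$(1-N^{-1})\,\mathrm{Cov}(\hat\theta^{(p)}_n)+N^{-1}\mathrm{Cov}\{h_p(\beta)\}.$$
The second term is covered by Theorem 3.1 with $k=1$. For $p=2$, a fixed $M\ge1$ and $N=\lceil Mn/(d+2)\rceil$, the dispersion matrix is therefore at most $\{1+2/k+3/M+o(1)\}\tau^2\Sigma$. Each subset requires the solution of one linear system. The total cost is $O(Mnd^2)$ arithmetic operations, which for fixed $M$ is of the same order as for the sample dispersion matrix.

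Our results are asymptotic in $d$, and optimality among all affine equivariant estimates is proved only for model (2). They concern heavy tails and give no protection against arbitrary contamination: two nearly coincident outliers can carry $\hat\theta_n^{(p)}$ away.

## 4. APPENDIX: THE PROOFS

*Proof of Proposition 2.1.* A nonsingular affine map of the data leaves $L$ unchanged, so estimates of the stated form are equivariant. Conversely, let $T$ be equivariant, and let $a$ consist of its barycentric co-ordinates with respect to $X_1,\dots,X_{d+1}$, followed by $k$ zeros. Then $a$ is affine invariant. The space $L$ determines the barycentric co-ordinates of all the data points in the same system. Hence two data sets with the same $L$ differ by a nonsingular affine map, and $a$ is a function of $L$. □

We use two standard facts. For the first, see [18] and [22]. The second is Theorem 5.2 of Hoeffding [16]. For a matrix, $\|\cdot\|$ is the operator norm.

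**Fact 4.1.** Let $Z$ be an $N\times s$ matrix of independent standard normal variables, with $s\le N$. Then $Z=OA^{1/2}$, where $O$ is a uniformly distributed orthonormal $s$-frame and $A=Z^TZ$ is an independent Wishart matrix with $N$ degrees of freedom. For fixed $x$, $x^TAx$ is distributed as $\|x\|^2\chi^2_N$. Each moment of $\|Z\|/\sqrt N$ is bounded uniformly in $N$ and $s$.

**Fact 4.2.** For a $U$-statistic based on $n$ i.i.d. observations and a square integrable symmetric kernel of degree $m$, the product of $n$ and the variance is nonincreasing in $n\ge m$.

**Lemma 4.3.** *Let $V_1,\dots,V_N$ be i.i.d. positive variables with $P(V_1\le x)\le Kx^\eta$ for all $x>0$. For each $r>0$, there are $N_0$ and $K'$, depending only on $K,\eta,r$, such that $E(N^{-1}\sum_iV_i)^{-r}\le K'$ for $N\ge N_0$.*

*Proof.* Fix an integer $s>r/\eta$. The maximum of $s$ of the variables is at most $x$ with probability at most $(Kx^\eta)^s$, so its moment of order $-r$ is bounded. For $N\ge s$, form $\lfloor N/s\rfloor$ disjoint blocks of size $s$. Then $N^{-1}\sum_i V_i$ is at least $1/(2s)$ times the average of the block maxima. Now apply Jensen's inequality. □

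We next describe a coupling for model (1). By equivariance we may take $\theta=0$, $\Sigma=I$ and $ER^{-2}=1/d$, so that $t_i=\sqrt d/R_i$.

Let $[O_1,O_2]$ be a uniformly distributed $n\times n$ orthogonal matrix, split into $d$ and $k+1$ columns. Let $A$ and $A'$ be standard Wishart matrices of orders $d$ and $k+1$, each with $n$ degrees of freedom. Take these three matrices and $(t_1,\dots,t_n)$ to be independent, and put
$$Z=O_1A^{1/2},\qquad G=O_2A'^{1/2}.$$
By Fact 4.1, each of $Z$ and $G$ has independent standard normal entries, and the columns of $G$ span the kernel of $Z^T$. The joint law of $(Z,G)$ is unchanged if the same row of both matrices is multiplied by $-1$.

Denote the rows by $Z_i^T$ and $g_i^T$, and set $r_i=\|Z_i\|/\sqrt d$. We realize the sample as
$$X_i=\frac{Z_i}{t_ir_i}.$$
The dependency supported by $\beta$ can then be written as
$$c_i=t_ir_i\,g_i^T\nu_\beta,\tag{4}$$
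where $\nu_\beta\in\mathbb R^{k+1}$ is a unit vector orthogonal to the $k-1$ vectors $g_j$, $j\notin\beta$, and to
$$q=n^{-1/2}\sum_it_ir_ig_i.$$

**Lemma 4.4.** *Assume Condition A and the above normalization. Let $n=d+2$, and write $h_p=\sum_ia_iX_i$ with $a_i=|c_i|^p/\sum_j|c_j|^p$. Then $n\sum_ia_i^2t_i^{-2}$ and $\|h_p\|^2$ are uniformly integrable over all large $d$.*

*Proof.* Here $g_i\in\mathbb R^2$. Put
$$\Lambda_i=\inf_{\|\nu\|=1}n^{-1}\sum_{j\ne i}t_j|g_j^T\nu|.$$
Form $\lfloor(n-1)/2\rfloor$ disjoint pairs from the indices other than $i$. For every $\nu$, a pair $\{j,l\}$ contributes to the sum at least $V=\min(t_j,t_l)\,s_{jl}$, where $s_{jl}$ is the smaller singular value of $[g_j,g_l]$. We have $P(s_{jl}\le x)=O(x)$, and $P(t\le x)=O(x^\eta)$ uniformly in $d$. Since $V\le x$ forces one of its two factors to be at most $\sqrt x$, Lemma 4.3 applies to these variables. So any given moment of $1/\Lambda_i$ is bounded for large $d$.

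The same is true of $\|Z\|/\sqrt n$ and of $r_{\max}\le\|Z\|/\sqrt d$. It is also true of $1/r_{\min}$, because the Chernoff bound for $\chi_d^2$ gives $P(r_{\min}\le x)\le n(ex^2)^{d/2}$ for $x\le1$.

By (4) and Jensen's inequality, $a_i\le(r_{\max}/r_{\min})^p\,t_i^p\|g_i\|^p/(n\Lambda_i^p)$. Also,
$$\|h_p\|^2\le\|Z\|^2r_{\min}^{-2}\sum_ia_i^2t_i^{-2}.$$
Since $t^{2p-2}\le1+t^2$, each quantity in the Lemma is at most $n^{-1}\sum_i(1+t_i^2)Y_i$, where $Y_i$ is independent of $t_i$ and, by Hölder's inequality, has a bounded second moment. Uniform integrability is preserved by products of independent variables and by averages, so the proof is complete. □

*Proof of Theorem 3.1.* Write $\hat\theta=\hat\theta_n^{(p)}$, $\kappa=\kappa_p(k)$ and $\gamma=Et^{2p-2}/(Et^p)^2$, so that $\tau^2=\gamma/n$. Because $Et^2=1$ and $Et^{-\eta}$ is bounded, $Et^p$, $Et^{2p-2}$ and $\gamma$ stay bounded away from zero and infinity.

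By Lemma 4.4, $\hat\theta$ is square integrable for large $d$. Its law is spherically symmetric by equivariance, so its mean is zero and its dispersion matrix is $d^{-1}E\|\hat\theta\|^2I$. By passing to subsequences, it suffices to treat constant $k$ and $k\to\infty$. In the first three steps $k$ is constant.

*Step 1: inner products of the kernels.* Let $g$ be standard normal in $\mathbb R^{k+1}$. For unit vectors $\nu,\nu'$, put $\mu=E|g^T\nu|^p$ and
$$f(\nu,\nu')=\mu^{-2}E\{|g^T\nu|^p|g^T\nu'|^p\},\qquad b_i(\nu)=t_i^{p-1}|g_i^T\nu|^p/\mu.$$
Adjoin an extra index $*$, with $b_i(*)=t_i^{p-1}$ and with $f=1$ whenever one of its arguments is $*$.

Fix $\nu$ and $\nu'$. The weak law of large numbers for uniformly integrable arrays with i.i.d. terms in each row gives
$$n^{-1}b(\nu)^Tb(\nu')=Et^{2p-2}f(\nu,\nu')+o_P(1),\qquad n^{-1}G^Tb(\nu)=o_P(1).$$
The second relation holds because $b_i(\nu)$ is even in $g_i$. As $A'/n\to I$ in probability, it follows that $\|O_2^Tb(\nu)\|^2=o_P(n)$.

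If $b$ is a function of $G$ and the $t_i$, then $O_1^Tb$ is independent of $A$. Hence $\|Z^Tb\|^2$ equals $\|b\|^2-\|O_2^Tb\|^2$ times a $\chi_n^2$ variable. Applying this to $b(\nu)\pm b(\nu')$ gives the first of the following relations, and the weak law gives the second:
$$n^{-2}\langle Z^Tb(\nu),Z^Tb(\nu')\rangle=Et^{2p-2}f(\nu,\nu')+o_P(1),\qquad n^{-1}\sum_it_ib_i(\nu)=Et^p+o_P(1).\tag{5}$$

Now $\|Z\|=O_P(\sqrt n)$, and for unit vectors
$$|b_i(\nu)-b_i(\nu')|\le p\mu^{-1}t_i^{p-1}\|g_i\|^p\|\nu-\nu'\|.$$
So the left sides of (5) have Lipschitz constants that are $O_P(1)$. The unit sphere of $\mathbb R^{k+1}$ is compact, and therefore (5) holds uniformly in $\nu,\nu'$.

By (4),
$$h_p(\beta)=\frac{\sum_ir_i^{p-1}b_i(\nu_\beta)Z_i}{\sum_ir_i^pt_ib_i(\nu_\beta)},\qquad \ell_n=\frac{\sum_ir_i^{-1}b_i(*)Z_i}{nEt^p}.$$
We have $\max_i|r_i-1|=o_P(1)$ and $\|Z\|\sup_\nu\|b(\nu)\|=O_P(n)$. Replacing every $r_i$ by 1 thus changes these vectors by $o_P(1)$ in norm, uniformly in $\beta$. Averaging over subsets in (5), we obtain
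$$\|\hat\theta\|^2=\gamma F+o_P(1),\qquad\langle\hat\theta,\ell_n\rangle=\gamma+o_P(1),\qquad\|\ell_n\|^2=\gamma+o_P(1),\tag{6}$$
where $F$ is the average of $f(\nu_\beta,\nu_{\beta'})$ over all pairs $(\beta,\beta')$.

*Step 2: $F\to\kappa$ in probability.* Let $q_0=n^{-1/2}\sum_it_ig_i$. The sign symmetry of $(Z,G)$ removes the cross terms in $E\|q-q_0\|^2$, so
$$E\|q-q_0\|^2=E\{(r_1-1)^2\|g_1\|^2\}\to0.$$
Given the $t_i$, the vector $q_0$ and the $g_j$ are jointly normal. The dispersion matrix of $q_0$ is $(n^{-1}\sum_i t_i^2)I$, which tends to $I$ in probability. Its covariance with $g_j$ is $n^{-1/2}t_jI$, which tends to zero in probability. Hence $q$ and any fixed number of the $g_j$ converge jointly in law to independent standard normal vectors.

The complements of the subsets have the fixed size $k-1$. So all but a vanishing proportion of the quadruples $(\beta_1,\dots,\beta_4)$ have pairwise disjoint complements, and by exchangeability all such quadruples behave alike. The normal direction to $k$ linearly independent vectors of $\mathbb R^{k+1}$ depends continuously on them. For such a quadruple, therefore, $\nu_{\beta_1},\dots,\nu_{\beta_4}$ converge in law, up to signs, to vectors which, given the limiting $q$, are independent and uniform on the unit sphere of $q^\perp$. The signs do not affect $f$.

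Let $\Pi$ be the projection on the $k$-dimensional space $q^\perp$. The average of $|g^T\nu|^p$ over its unit sphere is a constant multiple of $\|\Pi g\|^p$, and has expectation $\mu$. It thus equals $\mu\|\Pi g\|^p/E\chi_k^p$. Consequently the average of $f$ over two independent points of this sphere is $E\chi_k^{2p}/(E\chi_k^p)^2=\kappa$, whatever $q$ may be. As $f$ is bounded and continuous, $EF\to\kappa$ and $EF^2\to\kappa^2$.

*Step 3: expectations.* The variable $\|\hat\theta\|^2$ is at most the average of the $\|h_p(\beta)\|^2$, so it is uniformly integrable by Lemma 4.4. Since $E\|\ell_n\|^2=\gamma d/n$, the last relation in (6) holds in $L_1$, and $\|\ell_n\|^2$ is uniformly integrable too. We may therefore take expectations in (6). Because $d\tau^2=\gamma+o(1)$, this proves (a), (c) and the first assertion of (b) for constant $k$.

*Step 4: the case $k\to\infty$.* The difference $\hat\theta-\ell_n$ is a $U$-statistic of degree $d+2$ with mean zero, and its kernel $h_p-\ell_{d+2}$ does not depend on $n$. By Fact 4.2, applied to each co-ordinate,
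$$\frac{E\|\hat\theta-\ell_n\|^2}{d\tau^2}=\frac{nE\|\hat\theta-\ell_n\|^2}{d\gamma}$$
is nonincreasing in $n$ for each large $d$. By Step 3, its upper limit is at most $\kappa_p(k_0)-1$ for every fixed $k_0$. So it tends to zero. This proves (c), and (a) follows from $E\|\ell_n\|^2=d\tau^2$.

Next,
$$\frac{\|\ell_n\|^2}{d\tau^2}=\frac{\|\sum_it_i^{p-1}U_i\|^2}{nEt^{2p-2}}.$$
Given the $t_i$, the numerator on the right has mean $S=\sum_it_i^{2p-2}$ and variance at most $2S^2/d$. By the weak law for $S$, the ratio tends to one in probability. This gives the first assertion of (b).

Finally, in either case, $\hat\theta$ is distributed as $\|\hat\theta\|U$ with $U$ independent and uniform on the sphere. As $\sqrt d\,x^TU/\|x\|$ tends in law to $N(0,1)$, the second assertion of (b) follows from the first. □

We turn to model (2), with $k$ fixed, $\theta=0$ and $\Sigma=I$. Put
$$w_i=\sigma_i^{-2},\qquad W=\sum_iw_i,\qquad D=\mathrm{diag}(\sigma_i),\qquad u=\big(\sqrt{w_i/W}\big)_{i\le n}.$$
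Let $Z$ now be the matrix with rows $Z_i^T$ from (2), and condition on the $\sigma_i$. Fact 4.1, applied in $u^\perp$, gives
$$Z=u\zeta^T+OA^{1/2}.$$
Here $\zeta$ is standard normal in $\mathbb R^d$, $O$ is a uniform $d$-frame in $u^\perp$, $A$ is Wishart with $n-1$ degrees of freedom, and the three are independent.

The space $DL$ is the orthogonal complement in $u^\perp$ of the columns of $O$. So it is a uniformly distributed $k$-dimensional subspace of $u^\perp$. After enlarging the probability space, we can therefore choose an $n\times k$ matrix $C$ whose columns span $L$, such that the columns of $DC$ are independent standard normal vectors in $u^\perp$.

Equivalently, the rows $y_1^T,\dots,y_n^T$ of $C$ are distributed as independent $N(0,w_iI)$ vectors in $\mathbb R^k$ conditioned to sum to zero. If $\phi_w$ denotes the $N(0,wI)$ density, the conditional density of $(y_1,\dots,y_{n-1})$ given the $\sigma_i$ is
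$$(2\pi W)^{k/2}\prod_{i=1}^n\phi_{w_i}(y_i),\qquad y_n=-\sum_{i<n}y_i.\tag{7}$$
Let $(\sigma,y)$ denote a pair in which $y$, given $\sigma$, is $N(0,\sigma^{-2}I)$. We may identify $Q$ with $\|y\|^2$, and then $E(\sigma^2\mid y)=E(\sigma^2\mid Q)$.

**Lemma 4.5.** *Let the law of $\sigma$ belong to $\mathcal M$.*

(i) *If $T=\sum_ia_iX_i$ is as in Proposition 2.1, then $(n/d)\|T\|^2=n\Delta^2\{1+o_P(1)\}$, where*
$$\Delta^2=\min_{c\in L}\sum_i\sigma_i^2(a_i-c_i)^2.$$

(ii) *If $E|\psi(\sigma,y)|<\infty$, then $n^{-1}\sum_i\psi(\sigma_i,y_i)\to E\psi(\sigma,y)$ in probability.*

(iii) *Let $\psi$ be bounded with $E\{\psi(\sigma,y)\mid y\}=0$, and put $e_i=\psi(\sigma_i,y_i)$. If $\Pi$ is an orthogonal projection of $\mathbb R^n$ that has rank at most $k+1$ and is a function of $C$, then $\|\Pi e\|=O_P(1)$.*

*Proof.* (i) Put $v=O^TDa$. Since $u^TDa=W^{-1/2}$, we have
$$T=Z^TDa=W^{-1/2}\zeta+A^{1/2}v,\qquad \Delta^2=W^{-1}+\|v\|^2.$$
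The pair $(W,v)$ is a function of $O$ and the $\sigma_i$, so it is independent of $(\zeta,A)$. Thus $\|\zeta\|^2=n\{1+o_P(1)\}$ and $v^TAv=n\|v\|^2\{1+o_P(1)\}$. The cross term $2W^{-1/2}\zeta^TA^{1/2}v$ is $O_P(\sqrt n)\Delta^2$. As $n/d\to1$, (i) follows.

(ii) Let $H$ be either half of the index set, and let $W'=\sum_{i\notin H}w_i$. By (7), the law of $(\sigma_1,\dots,\sigma_n,(y_i)_{i\in H})$ has density
$$\phi_{W'}\Big(\sum_{i\in H}y_i\Big)\Big/\phi_W(0)\le(W/W')^{k/2}$$
with respect to the law it would have if the pairs $(\sigma_i,y_i)$ were independent copies of $(\sigma,y)$. Since $P(W/W'\le3)\to1$, the weak law of large numbers carries over to each half.

(iii) Define a probability $P^*$ by $dP^*=W^{-k/2}dP/EW^{-k/2}$. By (7), under $P^*$ the $\sigma_i$ are conditionally independent given $C$, and $\sigma_i$ has the conditional law of $\sigma$ given $y=y_i$. The $e_i$ are then conditionally independent with mean zero, so
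$$E^*\|\Pi e\|^2\le(k+1)\sup\psi^2.$$
On the event $W\le2nE\sigma^{-2}$, whose $P$-probability tends to one,
$$dP/dP^*\le(2E\sigma^{-2})^{k/2}E(W/n)^{-k/2}.$$
The right side is bounded by Lemma 4.3, because $P(w_i\le x)\le x^{\eta/2}E\sigma^\eta$. Markov's inequality completes the proof. □

*Proof of Theorem 3.2.* Given $Q=x>0$, the conditional law of $\sigma$ has density proportional to $\sigma^ke^{-x\sigma^2/2}$ with respect to its unconditional law. Hence $m(x)=E(\sigma^2\mid Q=x)$ is finite, positive and continuous on $(0,\infty)$.

We begin with (c). Jensen's inequality gives $1/m(Q)\le E(\sigma^{-2}\mid Q)$, so $J_k\le E\sigma^{-2}$. If $\sigma$ is not constant, its conditional laws are nondegenerate and the inequality is strict. By the Cauchy–Schwarz inequality,
$$(kE\sigma^{-2})^2=(EQ)^2\le J_k\,E\{Q^2m(Q)\}=J_k\,k(k+2)E\sigma^{-2},$$
which is the lower bound. In the gamma case we may take the rate to be one. Then $E\sigma^{-2}=1/(s-1)$ and $m(x)=(2s+k)/(2+x)$. So $J_k=\{2+k/(s-1)\}/(2s+k)$, which gives the stated ratio.

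For (a), write $T=\sum_ia_iX_i$ as in Proposition 2.1. Let $z(\sigma,y)$ be bounded with $E(z\mid y)=1$, and put $z_i=z(\sigma_i,y_i)$ and $e_i=z_i-1$. Let $a'=a-c$ attain the minimum defining $\Delta$. Then $\sum_ia_i'=1$ and $\|a'\|\le\Delta\max_i\sqrt{w_i}$. Moreover $a'$ lies in the span of $L$ and $a$, which has dimension $k+1$ and is a function of $C$. If $\Pi$ is the projection on this span,
$$1=\sum_ia_i'z_i-\sum_ia_i'e_i\le\Delta\Big\{\Big(\sum_iw_iz_i^2\Big)^{1/2}+\|\Pi e\|\max_i\sqrt{w_i}\Big\}.$$
Since $E\sigma^{-2}<\infty$, we have $\max_iw_i=o_P(n)$. Parts (ii) and (iii) of Lemma 4.5 now give
$$n\Delta^2\ge\frac1{E(\sigma^{-2}z^2)}-o_P(1).\tag{8}$$

The function $z^*=\sigma^2/m(Q)$ satisfies $E(z^*\mid y)=1$ and $E\{\sigma^{-2}(z^*)^2\}=J_k$. Apply (8) to the bounded functions
$$z^{(K)}=\min(z^*,K)+1-E\{\min(z^*,K)\mid y\}.$$
They lie between $0$ and $z^*+1$ and tend to $z^*$ as $K\to\infty$. So $E\{\sigma^{-2}(z^{(K)})^2\}\to J_k$ by dominated convergence. Together with Lemma 4.5(i), this proves the first assertion of (a). The second follows because the loss is nonnegative.

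For (b), let $\hat Q_i$ be $nE\sigma^{-2}$ times the $i$-th diagonal entry of the orthogonal projection on $L$. Thus
$$\hat Q_i=nE\sigma^{-2}\,y_i^T(C^TC)^{-1}y_i.$$
By Lemma 4.5(ii), $C^TC/n\to E\sigma^{-2}I$ in probability. So $\hat Q_i=\|y_i\|^2\{1+o_P(1)\}$ uniformly in $i$.

Let $\varphi\ge0$ be continuous and not identically zero, with compact support in $(0,\infty)$. Take $a_i=\varphi(\hat Q_i)/\sum_j\varphi(\hat Q_j)$, and use equal weights if the denominator vanishes. This estimate is affine equivariant by Proposition 2.1. For a suitable $x_0>0$, uniformly in $i$,
$$|\varphi(\hat Q_i)-\varphi(\|y_i\|^2)|\le o_P(1)\,\mathbf 1\{\|y_i\|^2\ge x_0\}.$$
Also $E(\sigma^2\mathbf 1\{Q\ge x_0\})\le k/x_0$. Hence, by Lemma 4.5(ii),
$$n\Delta^2\le n\sum_i\sigma_i^2a_i^2\ \longrightarrow\ \frac{E\{m(Q)\varphi(Q)^2\}}{\{E\varphi(Q)\}^2}$$
in probability. Along a sequence of such functions increasing to $1/m$, the right side tends to $1/J_k$ by monotone convergence. Letting $\varphi$ move along this sequence sufficiently slowly with $d$, and using Lemma 4.5(i) and part (a), we obtain (b). □

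*Proof of Corollary 3.3.* By (3), the first expression is at least $k/(k+2)$, and it is plainly at most the second. By Theorem 3.2, the second is at most $(k+2s-2)/(k+2s)$ for every $s>1$. Letting $s\downarrow1$ proves the equalities.

If $n-d\to\infty$, then (3) gives full efficiency. Otherwise $k$ is constant along a subsequence. Along it, the upper limit of the efficiency of any affine equivariant estimates is at most $J_k/E\sigma^{-2}$, which is less than one for a nondegenerate law. □

*Proof of Proposition 3.4.* Choose an integer $k'>\max(k,2/\delta)$, and put $d'=n-1-k'$. Compute $\hat\theta_n^{(2)}$ from the first $d'$ co-ordinates of the data. Let $a_i$ be the total weight that its definition gives to the $i$-th observation, and set $T=\sum_ia_iX_i$ in $\mathbb R^d$.

A translation or a nonsingular lower triangular map acts on the first $d'$ co-ordinates by a nonsingular affine map, so it leaves the weights unchanged. Thus $T$ has the stated equivariance. By the Cholesky factorization, the law of its loss is the same as for $\theta=0$ and $\Sigma=I$, which we now assume.

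By Theorem 3.1(b) in dimension $d'$, the first $d'$ co-ordinates contribute $(1+2/k')/E\sigma^{-2}+o_P(1)$ to $(n/d)\|T\|^2$. Given these co-ordinates of the data and the $\sigma_i$, each of the remaining $k'-k$ co-ordinates of $T$ is normal with mean zero and variance $\sum_ia_i^2\sigma_i^2$.

Let the $t_i$ refer to dimension $d'$. Lemma 4.4 and convexity give $\sum_ia_i^2t_i^{-2}=O_P(1/n)$. Moreover, $t_i^{-2}/\sigma_i^2$ equals $E\sigma^{-2}/(d'-2)$ times a $\chi^2_{d'}$ variable, so it tends to $E\sigma^{-2}$ in probability, uniformly in $i$. Hence $\sum_ia_i^2\sigma_i^2=O_P(1/n)$, and the remaining co-ordinates contribute $o_P(1)$. □
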